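# Why is the Threshold RIP Constant a Cosine in Low-rank Matrix Recovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex low-rank matrix recovery acquires more spurious critical points as its measurements drift away from an isometry. Zhang and Zhang (2020) showed that the smallest restricted isometry constant at which a given point can be critical is the cosine of an explicit angle. Their proof reformulates the threshold as a semidefinite program and solves the dual. In this paper, we obtain the same theorem from the two diagonals of a rhombus. Comparing their lengths gives the lower bound, and stretching one while shrinking the other gives an operator that attains it. The accompanying local guarantee follows, in a stronger form, from one chain of inequalities. The proofs use only elementary linear algebra.

## 1 Introduction

Local search on a non-convex problem can stall at a *spurious* critical point, and it is natural to ask how good the data must be to rule out a given one. For *matrix sensing*, the answer is known exactly. Here, a ground truth $ZZ^T$ with $Z\in\mathbb R^{n\times r}$ is observed through a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$, and is recovered by solving

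$$\min_{X\in\mathbb R^{n\times r}} f_{\mathcal A}(X)\equiv\|\mathcal A(XX^T-ZZ^T)\|^2. \tag{1}$$

The main theorem of Zhang and Zhang [1, Theorem 4] gives the smallest restricted isometry constant at which a point $X$ can be critical for (1). From it, they deduce a trade-off between the quality of an initial point and the number of samples [1, Theorem 5].

In this paper, we give a short, self-contained proof of both directions of their main theorem, for all $X$ and $Z$ and with no assumption on their ranks. The whole proof is in Sections 5.1 and 5.2. We then rederive the trade-off with better constants. Our Theorems 4 and 5 are numbered to match [1].

## 2 Related Work

**Pointwise Thresholds.** The proof in [1] starts from an exact convex reformulation due to Zhang, Sojoudi, and Lavaei [2, Theorem 8]. It applies strong duality, solves the dual through three lemmas, and evaluates the resulting angle by a block least-squares calculation.

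The simplest later argument that we know is that of Zhang, Fattahi, and Zhang [3, Lemma 14], who credit an anonymous reviewer. It projects a maximizing direction onto the joint column space of $X$ and $Z$, and uses the near-preservation of inner products, which comes from polarization [4]. It gives only the lower bound, and the angle must still be evaluated separately. Our lower bound uses the same polarization idea. Our contribution is to apply it to two explicit matrices that also determine the extremal operator. We know of no earlier proof of attainment for general $X$ and $Z$ that avoids duality.

The underlying plane geometry is classical. It is the equality case of Wielandt's inequality (see [5]), and a related construction gives the symmetric backward error of a linear system [6]. Rank-one perturbations of the identity serve as counterexamples in [7] and [8, Example 2], for particular $X$ and $Z$ with orthogonal column spaces.

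**Local Guarantees.** The bound in [1] is linear in the radius of the neighborhood, and ours is quadratic. We do not claim this dependence as new. It appears in [2] for rank one, and our inequality (9) is a positive semidefinite version of a tangent space estimate of Wei et al. [9]. See also Bi and Lavaei [10] for local guarantees at arbitrary rank.

**Global Guarantees.** Far from the ground truth, [1] quotes the thresholds $1/5$ of Bhojanapalli et al. [11] and, for rank one, $1/2$ of [2]. Zhang [7] later established $1/2$ at every rank; see [8] for extensions. The main theorem does not need these results. To keep Theorem 5 self-contained as well, we reprove Zhang's threshold in Appendix A.

## 3 Our Approach: The Diagonals of a Rhombus

We first recall the definitions used in [1].

**Definition 1** ($\delta$-RIP). For $\delta\in[0,1]$, the map $\mathcal A$ satisfies *$\delta$-RIP* if
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2\qquad\text{whenever }\operatorname{rank}(M)\le 2r.$$

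**Definition 2** (First-order threshold). Fix $Z$. If $XX^T\ne ZZ^T$, let
$$\delta_{\mathrm{foc}}(X)=\min_{\mathcal A}\{\delta:\ \nabla f_{\mathcal A}(X)=0,\ \ \mathcal A\text{ satisfies }\delta\text{-RIP}\},$$
where, as in [1, 2], the number of measurements is unrestricted. Otherwise, let $\delta_{\mathrm{foc}}(X)=1$. For a set $\mathcal W$, let $\delta_{\mathrm{foc}}(\mathcal W)=\inf_{X\in\mathcal W}\delta_{\mathrm{foc}}(X)$.

**Definition 3** (Neighborhood). For $\varepsilon\ge0$, let
$$\mathcal B_\varepsilon=\{X\in\mathbb R^{n\times r}:\ \|XX^T-ZZ^T\|_F\le\varepsilon\|ZZ^T\|_F\}.$$

Consider the error $XX^T-ZZ^T$ and its projection onto the directions in which $XX^T$ can move. After scaling to equal length, these two matrices span a rhombus with some angle $\theta$. Its squared diagonals are in the ratio $(1+\cos\theta):(1-\cos\theta)$.

If $X$ is critical, then $\mathcal A$ maps this rhombus to a rectangle, whose diagonals are equal. This forces a distortion of at least $\cos\theta$. Conversely, the diagonals of a rhombus are perpendicular, so we can rescale them independently and spend exactly this much.

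The table compares our route with the shortest one that we can assemble from earlier work.

| Step | Earlier work | This paper |
|---|---|---|
| Finding the angle | Block least-squares problem [1] | Identity (7) |
| Lower bound | Project a maximizer, then polarize [3] | RIP on the two diagonals |
| Attainment | Strong duality and three lemmas [1] | Rescale the same diagonals |
| Local bound | Block reduction and singular value perturbation [1] | Inequality (9) |

## 4 Main Results

**Theorem 4** (Zhang and Zhang [1]). *Let $X,Z\in\mathbb R^{n\times r}$ satisfy $XX^T\ne ZZ^T$. Then $\delta_{\mathrm{foc}}(X)=\cos\theta$, where $\theta\in[0,\pi/2]$ is given by*
$$\sin\theta=\frac{\|Z^T(I-XX^\dagger)Z\|_F}{\|XX^T-ZZ^T\|_F} \tag{2}$$
*and $X^\dagger$ is the pseudoinverse. That is, $\delta$-RIP with $\delta<\cos\theta$ implies $\nabla f_{\mathcal A}(X)\neq0$, while some $\mathcal A^\star$ satisfying $\cos\theta$-RIP has $\nabla f_{\mathcal A^\star}(X)=0$.*

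The angle is small near the ground truth, and this gives the local guarantee.

**Theorem 5.** *Let $Z$ have rank $r$, and let $C=\|ZZ^T\|_F/\sigma_{\min}^2(Z)$. For $0\le\varepsilon\le1/C$,*
$$\delta_{\mathrm{foc}}(\mathcal B_\varepsilon)\ \ge\ \sqrt{1-C^2\varepsilon^2}\ \ge\ \sqrt{1-C\varepsilon}, \tag{3}$$
*and the second inequality is strict for $0<\varepsilon<1/C$. Moreover, let $\mathcal A$ satisfy $\delta$-RIP, let $X\in\mathcal B_\varepsilon$ for any $\varepsilon\geq 0$, and write $[x]_+=\max\{x,0\}$.*

*(a) If $\delta<\sqrt{[1-C^2\varepsilon^2]_+}$, then*
$$\nabla f_{\mathcal A}(X)=0\iff XX^T=ZZ^T.$$

*(b) If $\delta<\max\{\sqrt{[1-C^2\varepsilon^2]_+},\,1/2\}$, then*
$$\nabla f_{\mathcal A}(X)=0,\quad\nabla^2f_{\mathcal A}(X)\succeq0\iff XX^T=ZZ^T.$$

This contains [1, Theorem 5] once two slips in its printed statement are corrected.

- The bound $\sqrt{1-C\varepsilon}$ is printed as strict even at the endpoints. Equality holds at $\varepsilon=0$. It also holds for $r=1$ at $\varepsilon=1/C=1$, as $X=0$ shows.
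- The branch with the global threshold is printed without the Hessian condition. That condition is necessary, because $X=0\in\mathcal B_1$ is a spurious critical point even when $\delta=0$. It is present in the derivation in [1].

**Corollary 6.** *Suppose that a random $\mathcal A$ satisfies $\delta$-RIP with high probability whenever $m\ge C_0nr/\delta^2$, as in the sub-Gaussian setting of [1]. If*
$$m>\min\left\{\frac1{[1-C^2\varepsilon^2]_+},\,4\right\}C_0nr,$$
*then with high probability $\mathcal B_\varepsilon$ contains no spurious local minimum.*

This is Theorem 5(b) with $\delta=\sqrt{C_0nr/m}$.

## 5 Proof of Main Results

### 5.1 Notation and Definitions

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\operatorname{vec}$ for the isometry that stacks the columns of a matrix. The matrices $P=XX^\dagger$ and $Q=I-P$ are orthogonal projectors, with $QX=0$. Define
$$E=XX^T-ZZ^T,\qquad N=QEQ,\qquad T=E-N,\qquad J(Y)=XY^T+YX^T. \tag{4}$$
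Along the direction $Y\in\mathbb R^{n\times r}$, the objective is
$$f_{\mathcal A}(X+tY)=\|\mathcal A(E+tJ(Y)+t^2YY^T)\|^2, \tag{5}$$
and therefore
$$\nabla f_{\mathcal A}(X)=0\iff\langle\mathcal A(E),\mathcal A(J(Y))\rangle=0\ \text{ for all }Y. \tag{6}$$

### 5.2 Proof of Theorem 4

**The rhombus.** Since $QX=0$, we have $N=-(QZ)(QZ)^T$, and so $\|N\|_F=\|Z^TQZ\|_F$. With $Y_0^T=X^\dagger E(I-\tfrac12P)$, we also have
$$\langle N,J(Y)\rangle=0\ \text{ for all }Y,\qquad T=PE+EP-PEP=J(Y_0). \tag{7}$$
Thus $E=T+N$ is an orthogonal splitting, and (2) reads $\sin\theta=\|N\|_F/\|E\|_F$. Writing $c=\cos\theta$, we get
$$\langle E,T\rangle=\|T\|_F^2=c^2\|E\|_F^2.$$

If $c=0$, then $E=N$. By (6) and (7), the $0$-RIP map $\mathcal A^\star=\operatorname{vec}$ makes $X$ critical, and we are done.

Assume $c>0$. The diagonals $W_\pm=cE\pm T$ satisfy
$$\langle W_+,W_-\rangle=0,\qquad\|W_\pm\|_F^2=2c^2(1\pm c)\|E\|_F^2. \tag{8}$$
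Both have rank at most $2r$, because the columns of $E$ and $T$ lie in $\operatorname{range}[X,Z]$.

**Lower bound.** Let $\mathcal A$ satisfy $\delta$-RIP and make $X$ critical. By (6) and (7), $\mathcal A(E)\perp\mathcal A(T)$. Hence
$$(1-\delta)\|W_+\|_F^2\le\|\mathcal A(W_+)\|^2=\|\mathcal A(W_-)\|^2\le(1+\delta)\|W_-\|_F^2.$$
By (8), this says $(1-\delta)(1+c)\le(1+\delta)(1-c)$, which is $\delta\ge c$.

**Attainment.** Let $\mathcal H$ act on $\mathbb R^{n\times n}$ as multiplication by $1+c$ on the span of $W_-$, and by $1-c$ on its orthogonal complement. Then $\mathcal A^\star=\operatorname{vec}\circ\,\mathcal H^{1/2}$ satisfies $c$-RIP. Since $2cE=W_++W_-$ and $W_+\perp W_-$,
$$\mathcal H(E)=\frac{(1-c)W_++(1+c)W_-}{2c}=E-T=N.$$
So $\langle\mathcal A^\star(E),\mathcal A^\star(J(Y))\rangle=\langle N,J(Y)\rangle=0$ for all $Y$, and $X$ is critical by (6). $\qquad\blacksquare$

### 5.3 Proof of Theorem 5

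Let $\lambda=\sigma_{\min}^2(Z)$. Using $N=-(QZ)(QZ)^T$, then $Z^TZ\succeq\lambda I$, and then $QX=0$, we have
$$\lambda\|N\|_F\le\lambda\|QZ\|_F^2\le\|QZZ^T\|_F^2=\|QE\|_F^2\le\|E\|_F^2. \tag{9}$$
Every $X\in\mathcal B_\varepsilon$ with $E\ne0$ therefore has $\sin\theta\le\|E\|_F/\lambda\le C\varepsilon$.

Theorem 4 now gives (3) and the forward implication in (a). Part (b) adds only the case $\delta<1/2$, which is Lemma 8 in Appendix A. The reverse implications hold because $XX^T=ZZ^T$ makes $X$ a global minimum. $\qquad\blacksquare$

## 6 Tightness of the Local Bound

Tightness was studied numerically in [1]. Sharpening the last step of (9) determines the first-order threshold of the neighborhood exactly. Nothing else in the paper depends on this section.

**Proposition 7.** *Let $\operatorname{rank}(Z)=r<n$, let $0<\varepsilon\le1/C$, and put $\gamma=\sqrt{1-C^2\varepsilon^2}$. Then*
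$$\delta_{\mathrm{foc}}(\mathcal B_\varepsilon)=\sqrt{\frac{2\gamma}{1+\gamma}}.$$

*Proof.* Let $X\in\mathcal B_\varepsilon$ have $E\ne0$, and put $s=\sin\theta$. The four blocks $PEP$, $PEQ$, $QEP$, $N$ of $E$ are mutually orthogonal, so
$$2\|QE\|_F^2=2\|QEP\|_F^2+2\|N\|_F^2\le\|E\|_F^2+\|N\|_F^2.$$
Used in (9), this gives $2s/(1+s^2)\le C\varepsilon$. Equivalently, $(1-s^2)/(1+s^2)\ge\gamma$, or $\cos^2\theta\ge2\gamma/(1+\gamma)$.

For equality, multiply $Z$ on the right by an orthogonal matrix so that its columns are orthogonal and the last is $\sqrt\lambda\,u$, with $\|u\|=1$. Take a unit vector $w\perp\operatorname{range}(Z)$ and put $v=\sqrt\gamma\,u+\sqrt{1-\gamma}\,w$. Form $X$ by replacing the last column of $Z$ with $\sqrt{\lambda\gamma}\,v$. Then $E=\lambda(\gamma vv^T-uu^T)$ and $Pu=\sqrt\gamma\,v$, so
$$\|E\|_F=\lambda\sqrt{1-\gamma^2}=\varepsilon\|ZZ^T\|_F,\qquad\|N\|_F=\lambda\|Qu\|^2=\lambda(1-\gamma).$$
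Hence $X\in\mathcal B_\varepsilon$ and $\cos^2\theta=2\gamma/(1+\gamma)$. Theorem 4 completes the proof. $\qquad\blacksquare$

## 7 Conclusions

The threshold of Zhang and Zhang is defined by an optimization over all measurement operators, but it is decided in a single plane. The value $\cos\theta$ is the distortion needed to turn a rhombus of angle $\theta$ into a rectangle. The two diagonals certify the lower bound and determine the worst-case operator, so no auxiliary optimization problem has to be solved. Appendix A shows that two test matrices also suffice for the sharp global guarantee. It would be interesting to know whether the exact second-order threshold at a given point has a similarly small certificate.

## Appendix A

Here we prove the global branch of Theorem 5(b), which [1] takes from the literature. The result is Zhang's, and (10) plays the role of the Eckart–Young-type inequality in his proof.

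**Lemma 8** (Zhang [7]). *Let $r\le n$ and let $\mathcal A$ satisfy $\delta$-RIP. If $XX^T\ne ZZ^T$, $\nabla f_{\mathcal A}(X)=0$ and $\nabla^2f_{\mathcal A}(X)\succeq0$, then $\delta\ge1/2$.*

*Proof.* We test RIP on $E+T=N+2T$ and $E-3T=N-2T$. As in Section 5.2, both have rank at most $2r$, and $\mathcal A(E)\perp\mathcal A(T)$. Both have squared norm
$$\rho=4\|T\|_F^2+\|N\|_F^2>0.$$

Choose $U\in\mathbb R^{n\times r}$ with orthonormal columns whose span contains $\operatorname{range}(X)$. Multiplying $X$ and $Z$ on the right by orthogonal matrices preserves the hypotheses, as well as $E$ and $P$. By the polar decomposition, we may therefore assume that the square matrices $U^TX$ and $U^TPZ$ are symmetric. Their squares are then $B=X^TX$ and $K=Z^TPZ$, respectively. With $D=Z^TQZ$, we have
$$PEP=U(B-K)U^T,\qquad\|PEQ\|_F^2=\langle K,D\rangle,\qquad\|N\|_F=\|D\|_F.$$
Since $T=PEP+PEQ+QEP$ is an orthogonal sum,
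$$\begin{aligned}\rho&=4\|B-K\|_F^2+8\langle K,D\rangle+\|D\|_F^2\\&=\|2(B-K)-D\|_F^2+4\langle K,D\rangle+4\langle B,D\rangle\ \ge\ 4\langle B,D\rangle.\end{aligned} \tag{10}$$

Now take $Y=QZ$. Then $YY^T=T-E$, and $X^TY=0$ gives $\|J(Y)\|_F^2=2\langle B,D\rangle$. The coefficient of $t^2$ in (5) equals $\|\mathcal A(J(Y))\|^2-2\|\mathcal A(E)\|^2$, and it is nonnegative by the Hessian condition. Since $J(Y)$ has rank at most $2r$, RIP and (10) yield
$$8\|\mathcal A(E)\|^2\le8(1+\delta)\langle B,D\rangle\le2(1+\delta)\rho.$$
Using $\mathcal A(E)\perp\mathcal A(T)$ once more,
$$9(1-\delta)\rho\le9\|\mathcal A(E+T)\|^2=8\|\mathcal A(E)\|^2+\|\mathcal A(E-3T)\|^2\le3(1+\delta)\rho.$$
Dividing by $\rho$ gives $\delta\ge1/2$. $\qquad\blacksquare$
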